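# The Value of Counterfactual Mediators in Structural Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual action lets different mechanisms of one unit receive different values of the same variable. Performing it requires counterfactual mediators, which have to be built. We ask which mediators a bandit agent needs, and how much reward it loses when some are missing. For every causal diagram, we characterize the sets of mediators that never lose reward and find a smallest one in polynomial time. Every other set can lose almost the entire reward. When variables take $d$ values, the loss is at most a factor $d^{\kappa}$, where $\kappa$ is a minimum-cut parameter. This bound is asymptotically exact whenever every confounded variable is confounded with the reward. Without that condition the true exponent can be fractional, and it is undecidable whether it equals $\kappa$.

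## 1 Introduction

The Pearl Causal Hierarchy separates observational ($\mathcal L_1$), interventional ($\mathcal L_2$) and counterfactual ($\mathcal L_3$) quantities (Bareinboim et al., 2022). Part of the third layer can be reached by experiment (Bareinboim et al., 2015; Raghavan and Bareinboim, 2025). The enabling device is a *counterfactual mediator*, which changes the value of a variable as one child perceives it.

Structural causal bandits use a causal diagram to decide which interventions deserve exploration (Lee and Bareinboim, 2018). Park and Lee (2026a) added realizable counterfactual actions and characterized the possibly-optimal ones. Their experiments show a gap $\Delta_{\mathcal L_{\le 2}}$ between the best counterfactual action and the best ordinary intervention. They assume that all required mediators exist, and identify this as a limitation.

An agent that lacks a mediator may pay such a gap in every round, however well it learns. We determine when this can happen and how large the gap can be.

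**Example (a panel of assessors).** A patient report $X$ is read by assessors $W_1,\dots,W_k$, and all these variables take $d\ge k$ values. Each assessor judges an independent, uniform hidden condition $U_i$. Assessor $i$ answers $U_i$ if the report has format $i-1$, and $U_i+1 \pmod d$ otherwise. The outcome is $Y=1$ exactly when all answers are right. Showing each assessor the appropriate format earns reward $1$.

Now suppose only $m\le k-1$ assessors have a mediator. The others share one format, so all but one of them must be replaced by a blind guess. The best reward is $d^{-(k-1-m)}$, and each mediator is worth a factor $d$.

**Contributions.**

- We bound the value of the missing mediators by a cut parameter, and prove the bound tight for all *reward-confounded* diagrams (Sec. 3.1).
- For arbitrary diagrams, we completely characterize the *sufficient* mediator sets and compute a smallest one efficiently (Sec. 3.2).
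- We show that no computable criterion decides, for all diagrams, whether the cut bound has the right exponent (Sec. 3.3).

Sec. 4 applies the results to the three diagrams on which Park and Lee experiment. Related work is in Appendix A, and proofs are in Appendices B and C.

## 2 Preliminaries

A causal diagram $\mathcal G$ has $n$ variables $\mathbf V$, an acyclic set $\mathbf E$ of directed edges, and some bidirected edges. The reward $Y\in[0,1]$ has no children. Every other variable takes values in $[d]=\{0,\dots,d-1\}$, with $d\ge2$. We write $\mathtt{Sib}(\mathbf T)$ for the variables joined by a bidirected edge to some member of $\mathbf T$. This set may intersect $\mathbf T$.

A structural causal model (SCM) compatible with $\mathcal G$ computes each $V$ from its parents and discrete exogenous variables $\mathbf U_V$. It satisfies the usual independence restriction:

**(I)** If no bidirected edge joins two disjoint sets $\mathbf A,\mathbf B\subseteq\mathbf V$, then $\mathbf U_{\mathbf A}$ and $\mathbf U_{\mathbf B}$ are independent.

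Our upper bounds use only (I). In our constructions the exogenous variables are mutually independent, and two variables share one only if they are joined by a bidirected edge.

The *territory* $\mathsf{MUCT}(\mathcal G,Y)$ is the smallest set containing $Y$ that is closed under children and bidirected neighbors within $\mathcal G[\mathtt{An}(Y)]$ (Lee and Bareinboim, 2018).

An *action* is a labeling $a:\mathbf E\to[d]\cup\{\bullet\}$. An edge labeled $\bullet$ is *kept*, and delivers the value of its tail. Any other edge is *fixed*, and delivers its label. These are the edge interventions of Shpitser and Tchetgen Tchetgen (2016). They describe how the actions of Park and Lee are physically performed, with nested regimes included.

We write $Y_a$ for the reward under $a$, $\mu_a=\mathbb E Y_a$, and $\mathcal G_a$ for $\mathcal G$ without the fixed edges. The intervention $do(\mathbf x)$ labels all edges out of each $X\in\mathbf X$ with $x$.

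## 3 The Value of Counterfactual Mediators

Let $\mathbf M\subseteq\mathbf E$ be the edges equipped with a mediator. We call the other edges *plain*.

**Definition 1** (Available actions). The space $\mathcal A_{\mathbf M}$ consists of the actions obtained from an intervention $do(\mathbf x)$, possibly empty, by overwriting any subset of $\mathbf M$ with constants. Let $\mu^\star_{\mathbf M}=\max_{b\in\mathcal A_{\mathbf M}}\mu_b$.

Thus $\mu^\star_\emptyset$ is the optimum over $\mathcal L_{\le2}$, and $\mu^\star_{\mathbf E}$ is the counterfactual optimum.

**Definition 2** (Value of the missing mediators). Taking suprema over compatible SCMs with domain size $d$ and $\mu^\star_{\mathbf E}>0$, let
$$\rho_d(\mathbf M)=\sup\ \mu^\star_{\mathbf E}/\mu^\star_{\mathbf M},\qquad \Delta_d(\mathbf M)=\sup\ (\mu^\star_{\mathbf E}-\mu^\star_{\mathbf M}).$$

In particular, $\Delta_d(\emptyset)$ is the worst case of $\Delta_{\mathcal L_{\le2}}$. For large $d$, let $q_d$ be the largest prime not exceeding $d-|\mathbf E|-1$. The prime number theorem gives $q_d/d\to1$.

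### 3.1 Counterfactual cut number

An agent that cannot perform $a$ can still run some mechanisms as $a$ prescribes and guess their inputs. The next two definitions say which mechanisms it can run, and how much it must guess.

**Definition 3** (Coherent set). A set $\mathbf T\ni Y$ is *coherent* for $(a,\mathbf M)$ if, for every variable $V$, the plain edges from $V$ into $\mathbf T$ share one label under $a$, and that label is $\bullet$ when $V\in\mathbf T$. Its *boundary* $\partial\mathbf T$ consists of the variables outside $\mathbf T$ with a kept edge into $\mathbf T$.

The set $\{Y\}$ is always coherent. So is every subset of a coherent set, provided it contains $Y$.

**Definition 4** (Counterfactual cut number). A *cut* for $\mathbf T$ is a set $\mathbf C\subseteq\mathbf V\setminus\{Y\}$ meeting every directed path in $\mathcal G_a$ from $\mathtt{Sib}(\mathbf T)$ to $\partial\mathbf T$. Endpoints and paths of length zero count. Let $\kappa_{\mathbf M}(a)$ be the smallest size of a cut for any coherent set. Let $\kappa_{\mathbf M}$ be its maximum over all actions and domain sizes.

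Only the pattern of kept edges and equal labels matters, so $\kappa_{\mathbf M}$ is computable from $\mathcal G$ and $\mathbf M$.

**Theorem 1** (Cut bound). *For every diagram, compatible SCM, mediator set $\mathbf M$ and action $a$,*
$$\mu_a\le d^{\,\kappa_{\mathbf M}(a)}\,\mu^\star_{\mathbf M}.$$
*Hence $\rho_d(\mathbf M)\le d^{\kappa_{\mathbf M}}$ and $\Delta_d(\mathbf M)\le1-d^{-\kappa_{\mathbf M}}$.*

In the introductory example, $\kappa_{\mathbf M}=k-1-m$. Suppose instead that the assessors are unconfounded and share a parent $Z$ with $Z\leftrightarrow Y$. Then $\{Z\}$ is a cut for $\{Y\}$, so all mediators together are worth at most a factor $d$, whatever $k$ is.

Call $\mathcal G$ *reward-confounded* if every variable other than $Y$ that has a bidirected edge has one to $Y$. This includes the fully confounded diagram, which is the conservative model when only the directed edges are known.

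**Theorem 2** (Tightness). *Let $\mathcal G$ be reward-confounded and $q_d>3^n2^{|\mathbf E|}$. For every $\mathbf M$ and $a$, some compatible SCM has $\mu_a=1$ and $\mu^\star_{\mathbf M}\le q_d^{-\kappa_{\mathbf M}(a)}$. Hence, as $d\to\infty$,*
$$\rho_d(\mathbf M)=(1-o(1))\,d^{\kappa_{\mathbf M}},\qquad 1-\Delta_d(\mathbf M)=(1+o(1))\,d^{-\kappa_{\mathbf M}}.$$

A single SCM must defeat every available action at once. We obtain it by using a random linear network code as its mechanisms.

### 3.2 Sufficient mediator sets

We now return to arbitrary diagrams.

**Definition 5** (Sufficient mediator set). A set $\mathbf M$ is *sufficient* if $\mu^\star_{\mathbf M}=\mu^\star_{\mathbf E}$ in every compatible SCM, for every $d$.

**Proposition 1.** *If $\mathsf{MUCT}(\mathcal G_a,Y)$ is coherent for $(a,\mathbf M)$, then $\kappa_{\mathbf M}(a)=0$. Otherwise, whenever $q_d>n^n$, some compatible SCM has $\mu_a=1$ and $\mu^\star_{\mathbf M}\le1/q_d$.*

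Consequently, the asymptotic formulas of Theorem 2 hold in every diagram when $\kappa_{\mathbf M}\le1$.

#### 3.2.1 Graphical characterization of sufficiency

**Definition 6** (Essential and exchangeable edges). An edge $e=(V\to W)$ is *essential* if $V,W\in\mathsf{MUCT}(\mathcal G-e,Y)$. For $V\ne Y$, the *exchangeable class* $\mathbf E_V$ consists of the non-essential edges from $V$ into $\mathsf{MUCT}(\mathcal G-V,Y)$.

**Theorem 3** (Graphical characterization of sufficiency). *A set $\mathbf M$ is sufficient if and only if*

1. *it contains every essential edge, and*
2. *it omits at most one edge of each class $\mathbf E_V$.*

*If $\mathbf M$ is not sufficient and $q_d>n^n$, then in some compatible SCM an action fixing a single edge has reward $1$, while $\mu^\star_{\mathbf M}\le1/q_d$. In particular, $\lim_{d\to\infty}\Delta_d(\mathbf M)$ is either $0$ or $1$.*

An essential edge may have to be fixed while its tail keeps running, which only a mediator can do. The edges in $\mathbf E_V$ need to be fixed only when $V$ can be overridden, and then $do(v)$ serves one of them.

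#### 3.2.2 Algorithmic approach: a smallest sufficient set

> **Algorithm 1:** Selecting counterfactual mediators
>
> 1. Set $\mathbf M$ to the set of essential edges.
> 2. For each $V\ne Y$ with $\mathbf E_V\ne\emptyset$, add all but one edge of $\mathbf E_V$ to $\mathbf M$.
> 3. Return $\mathbf M$.

The classes $\mathbf E_V$ are disjoint. By Theorem 3, all inclusion-minimal sufficient sets therefore have the same size, and Algorithm 1 returns one. It computes at most $|\mathbf E|+n$ territories, each in linear time, and enumerates no actions.

### 3.3 Beyond reward confounding

Define the *counterfactual exponent* $\gamma(\mathcal G)=\sup_{d\ge2}\log_d\rho_d(\emptyset)$. It is the least $\gamma$ for which $\mu^\star_{\mathbf E}\le d^{\gamma}\mu^\star_\emptyset$ always holds. The results above give
$$\min\{1,\kappa_\emptyset\}\le\gamma(\mathcal G)\le\kappa_\emptyset,$$
with equality on the right for reward-confounded diagrams. One might hope that a finer graphical rule gives the exponent in general. The next theorem rules this out.

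**Theorem 4.**

1. *Some diagram on eight variables has $\kappa_\emptyset=2$ and $\gamma=3/2$.*
2. *Given $\mathcal G$ and an integer $k$, it is undecidable whether $\gamma(\mathcal G)=k$. It is also undecidable whether $\gamma(\mathcal G)=\kappa_\emptyset$.*

By contrast, Theorem 3 decides whether $\gamma(\mathcal G)=0$ in polynomial time.

## 4 Worked Examples

We read the following diagrams from the mechanisms $\mathcal M_1$, $\mathcal M_2$ and $\mathcal M_3'$ in Appendix C of Park and Lee (2026a).

**Task 1.** The edges are $W\to Z\to X\to Y$, $W\to Y$ and $Z\leftrightarrow Y$. No edge is essential, and $\mathbf E_W$ contains both edges out of $W$. One mediator, on either of these edges, is necessary and sufficient. Since $\{Z\}$ is a cut for $\{Y\}$, we have $\kappa_\emptyset=1$.

For binary variables, Theorem 1 gives $\Delta_{\mathcal L_{\le2}}\le1/2$. The reported instance has gap about $0.065$, but the bound is attained. Take a fair bit $U$, and set $W=0$, $Z=U\oplus W$, $X=Z$ and $Y=\mathbb I\{W=1,X=U\}$. Sending $0$ from $W$ to $Z$ and $1$ from $W$ to $Y$ earns $1$. No intervention earns more than $1/2$.

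**Task 2.** The edges are $W\to X\to Z\to Y$, $T\to Z$, $X\to Y$ and $X\leftrightarrow Y\leftrightarrow Z$. The unique minimal sufficient set consists of the essential edges $X\to Z$ and $X\to Y$. The set $\{Z\}$ is a cut for $\{X,Y\}$ if $X\to Y$ is kept, and for $\{Y\}$ otherwise. Thus $\kappa_\emptyset=1$, although two mediators are needed.

**Task 3.** The edges are $F\to B\to Y$, $E\to D\to C\to Y$, $B\leftarrow A\to C$ and $C\leftrightarrow B\leftrightarrow Y\leftrightarrow D$. One mediator, on either edge out of $A$, is necessary and sufficient. The cut $\{C\}$, for $\{B,Y\}$ or $\{Y\}$ as in Task 2, gives $\kappa_\emptyset=1$.

## 5 Limitations

**Small domains.** The cut bound and the sufficiency direction of Theorem 3 hold for every $d$. The general matching constructions need large $d$. We do not determine exact values at a fixed small domain size.

**Worst-case mechanisms.** The results describe what the diagram alone can guarantee. In a particular environment the gap may be much smaller.

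**Type of mediator.** Each mediator serves one edge and writes a constant, and every non-reward variable admits an ordinary intervention. Shared mediators and policies that respond to observations are not covered.

## 6 Conclusion

The causal diagram determines which counterfactual mediators must be built, and a smallest sufficient set can be found efficiently (Thm. 3). The cost of omitting mediators is bounded by a cut number (Thm. 1), which is the exact exponent under reward confounding (Thm. 2). For arbitrary confounding, determining the exponent exactly is undecidable (Thm. 4).

## A Related Works

**Structural causal bandits.** The closest work is Park and Lee (2026a), revised in Park and Lee (2026b). The proof of Corollary 1 in the former observes that strict improvement is possible when the counterfactual and ordinary possibly-optimal action spaces differ. This is the qualitative precursor of Proposition 1 for $\mathbf M=\emptyset$. Territories, and constructions in which confounders cancel at the reward, come from Lee and Bareinboim (2018). Lee and Bareinboim (2019) characterize possibly-optimal actions for a given set of manipulable variables. To our knowledge, earlier work neither quantifies the worst-case counterfactual gap nor characterizes sufficient mediator sets.

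**Path-specific effects.** Coherence is a local form of the node consistency of Shpitser and Tchetgen Tchetgen (2016). Similar conflicts define recanting witnesses and districts (Avin et al., 2005; Shpitser, 2013), which govern identification.

**Inequality constraints.** Summing over guessed values uses the consistency argument behind inequalities such as those of Kang and Tian (2006). Finkelstein et al. (2021) use bottleneck variables to bound observed dependence.

**Network coding.** Meeting many cut bounds with one random code is the idea of Ahlswede et al. (2000) and Ho et al. (2006). Encoding matroids and entropy constraints in networks, including masking by an independent source, follows Dougherty et al. (2007) and Chan and Grant (2008). Li (2023) proved network coding undecidable. Our reduction rests on the theorem of Yashfe (2025) stated in Appendix C.5.

## B Technical Details

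### B.1 Replaying a coherent set

**Lemma 1.** *Let $\mathbf T$ be coherent for $(a,\mathbf M)$. For each $\mathbf z\in[d]^{\partial\mathbf T}$ there is an action in $\mathcal A_{\mathbf M}$ whose reward $Y^{\mathbf T}(\mathbf z)$ depends only on $\mathbf U_{\mathbf T}$. Moreover, $Y_a=Y^{\mathbf T}(\mathbf z)$ on every unit where $\partial\mathbf T$ takes the value $\mathbf z$ under $a$.*

*Proof.* Intervene on every $V\notin\mathbf T$. Use the common constant of its plain edges into $\mathbf T$, or $z_V$ if those edges are kept. If it has no such edge, use any value.

Next consider each mediated edge $e$ from some $V$ into $\mathbf T$. Overwrite it with $a(e)$ if $a$ fixes it, and with $z_V$ if $a$ keeps it and $V\notin\mathbf T$.

The mechanisms in $\mathbf T$ now run as under $a$, with $\mathbf z$ in place of the boundary values. ∎

### B.2 Monotonicity of territories

**Lemma 2.** *If $\mathbf T=\mathsf{MUCT}(\mathcal G_1,Y)$ and $\mathcal G_1[\mathbf T]$ is a subgraph of $\mathcal G_2$, then $\mathbf T\subseteq\mathsf{MUCT}(\mathcal G_2,Y)$.*

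*Proof.* Every member of $\mathbf T$ has a directed path to $Y$ inside $\mathbf T$. It is also reached from $Y$, inside $\mathbf T$, by steps to children and bidirected neighbors. Both kinds of path survive in $\mathcal G_2$. ∎

### B.3 Guarded models

Fix $a$, let $\Lambda$ be the set of constants it uses, and put $q=q_d$. Identify $q$ symbols of $[d]\setminus\Lambda$ with the field $\mathbb F_q$, and call one further symbol outside $\Lambda$ by the name $\bot$.

A variable *passes its guard* if every incoming edge fixed by $a$ delivers its $a$-label, and every incoming edge kept by $a$ delivers a field element. In a *guarded model*, each $V\ne Y$ outputs a field element if it passes and $\bot$ otherwise. The reward is $0$ unless $Y$ passes.

For a set $\mathbf K$ of edges, let $\mathbf T_{\mathbf K}$ be the variables with a directed path to $Y$ using only edges of $\mathbf K$. This includes $Y$.

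**Lemma 3.** *In a guarded model, let $b\in\mathcal A_{\mathbf M}$ have $\mu_b>0$. Let $\mathbf K$ be the edges kept by both $a$ and $b$. Then $\mathbf T_{\mathbf K}$ is coherent for $(a,\mathbf M)$, and under $b$ all its members pass their guards on every unit.*

*Proof.* Take a unit with positive reward under $b$. Working backward from $Y$ along $\mathbf K$, every member of $\mathbf T_{\mathbf K}$ passes on this unit.

Let $e$ be an edge into $\mathbf T_{\mathbf K}$. If $a$ fixes $e$, then $b(e)=a(e)$, because no mechanism outputs a symbol of $\Lambda$. If $a$ keeps $e$, then $b(e)\in\mathbb F_q\cup\{\bullet\}$. These facts do not depend on the unit. By topological induction, the guards in $\mathbf T_{\mathbf K}$ therefore pass on every unit.

The same facts show that $b(e)$ determines $a(e)$. Plain edges out of one variable share their $b$-label, so those entering $\mathbf T_{\mathbf K}$ share their $a$-label.

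Finally, any $V\in\mathbf T_{\mathbf K}\setminus\{Y\}$ has an outgoing edge kept by $b$, so $b$ does not intervene on $V$. Its plain edges into $\mathbf T_{\mathbf K}$ are then kept by $b$, and hence by $a$. ∎

## C Omitted Proofs

Unless stated otherwise, "kept" and "fixed" refer to $a$.

### C.1 Proof of Theorem 1

Let $\mathbf C$ be a cut for a coherent set $\mathbf T$. Let $\mathbf Q$ consist of the variables $V\ne Y$ such that every kept directed path from $\mathtt{Sib}(\mathbf T)$ to $V$ meets $\mathbf C$. Then $\mathbf C\cup\partial\mathbf T\subseteq\mathbf Q$. A member of $\mathbf Q\setminus\mathbf C$ lies outside $\mathtt{Sib}(\mathbf T)$, and all its parents in $\mathcal G_a$ lie in $\mathbf Q$.

Put $\mathbf T'=\mathbf T\setminus\mathbf Q$. This set is coherent, and $\partial\mathbf T'\subseteq\partial\mathbf T\cup(\mathbf T\cap\mathbf Q)\subseteq\mathbf Q$. Running the mechanisms of $\mathbf Q\setminus\mathbf C$ expresses the value of $\partial\mathbf T'$ under $a$ as $\phi(\mathbf c,\mathbf U_{\mathbf Q\setminus\mathbf C})$, where $\mathbf c$ is the value of $\mathbf C$ under $a$. Since rewards are nonnegative, Lemma 1 gives
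$$Y_a\le\sum_{\mathbf c\in[d]^{\mathbf C}}Y^{\mathbf T'}\big(\phi(\mathbf c,\mathbf U_{\mathbf Q\setminus\mathbf C})\big).$$

By (I), $\mathbf U_{\mathbf Q\setminus\mathbf C}$ is independent of $\mathbf U_{\mathbf T'}$. The mean of each summand is therefore an average of the means of available actions. Hence $\mu_a\le d^{|\mathbf C|}\mu^\star_{\mathbf M}$. The bound on $\Delta_d$ follows from $\mu^\star_{\mathbf E}\le1$. ∎

### C.2 Proof of Theorem 2

Write $\kappa=\kappa_{\mathbf M}(a)$, $q=q_d$ and $\mathbf S=\mathtt{Sib}(\{Y\})$. Reward confounding gives $\mathtt{Sib}(\mathbf T)\setminus\{Y\}=\mathbf S$ for every $\mathbf T\ni Y$.

**The model.** Each $V\in\mathbf S$ shares an independent uniform $U_V\in\mathbb F_q$ with $Y$. Set $U_V=0$ for the other variables. Given coefficients $c_e\in\mathbb F_q$ on the kept edges, define linear forms in $\mathbf U$ by
$$h_V=U_V+\sum_{e=(W\to V)\text{ kept}}c_e\,h_W\qquad(V\ne Y).$$

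Use the guarded model in which $V$ outputs $U_V+\sum_e c_e x_e$, where $x_e$ is the value delivered on the kept edge $e$ into $V$. When $Y$ passes its guard, it equals $1$ if every kept edge $W\to Y$ delivers $h_W$, and $0$ otherwise. Then $\mu_a=1$.

**Reduction to a rank.** Let $b\in\mathcal A_{\mathbf M}$ have $\mu_b>0$, and take $\mathbf K$ and $\mathbf T=\mathbf T_{\mathbf K}$ from Lemma 3. For a kept edge $e=(W\to V)$ with $V\in\mathbf T$, the discrepancy $h_W-x_e$ under $b$ is affine in $\mathbf U$. Its linear part $\varepsilon_e$ satisfies
$$\varepsilon_e=\begin{cases}h_W,&e\notin\mathbf K,\\ \varepsilon_W,&e\in\mathbf K,\end{cases}\qquad\text{where}\quad \varepsilon_W=\sum_{e'\text{ kept, into }W}c_{e'}\,\varepsilon_{e'}\quad(W\in\mathbf T\setminus\{Y\}).$$

These forms depend only on $\mathbf K$ and the coefficients. Let $r_{\mathbf K}$ be the rank of the forms $\varepsilon_e$ on the kept edges into $Y$. Then $\mu_b\le q^{-r_{\mathbf K}}$. It remains to find coefficients with $r_{\mathbf K}\ge\kappa$ for every set $\mathbf K$ of kept edges such that $\mathbf T_{\mathbf K}$ is coherent.

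**Accidents.** Fix such a $\mathbf K$. Draw the coefficients and $\mathbf U$ independently and uniformly, and evaluate all the forms. Call $V\ne Y$ an *accident* if either

- $h_V=0$, although $V\in\mathbf S$ or $h_W\ne0$ for some kept edge $W\to V$; or
- $V\in\mathbf T$ and $\varepsilon_V=0$, although $\varepsilon_e\ne0$ for some kept edge $e$ into $V$.

Reveal $U_V$ and the coefficients into $V$ in topological order. Given the past, $V$ is an accident with probability at most $2/q$. The probability of at least $\kappa$ accidents is therefore at most
$$\binom n\kappa(2/q)^\kappa\le3^nq^{-\kappa}.$$

**Claim.** If $\varepsilon_e=0$ on every kept edge into $Y$, there are at least $\kappa$ accidents.

Let $\mathbf C$ be the set of accidents. Let $\mathbf T'$ be the variables with a $\mathbf K$-path to $Y$ that is disjoint from $\mathbf C$. Then $Y\in\mathbf T'\subseteq\mathbf T$, so $\mathbf T'$ is coherent.

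Every kept edge into $\mathbf T'$ has $\varepsilon_e=0$, by backward induction from $Y$. Indeed, any $W\in\mathbf T'\setminus\{Y\}$ has an edge $e\in\mathbf K$ into $\mathbf T'$, so $\varepsilon_W=\varepsilon_e=0$. Since $W$ is not an accident, $\varepsilon_{e'}=0$ for every kept edge $e'$ into $W$.

Now let $W\in\partial\mathbf T'\setminus\mathbf C$ have a kept edge $e$ into $\mathbf T'$. Then $e\notin\mathbf K$, since otherwise $W\in\mathbf T'$. Thus $h_W=\varepsilon_e=0$. But $h$ is nonzero all along any kept path from $\mathbf S$ that avoids $\mathbf C$. No such path can end at $W$, so $\mathbf C$ is a cut for $\mathbf T'$. This proves the claim.

**Choice of coefficients.** For fixed coefficients, the hypothesis of the claim has probability $q^{-r_{\mathbf K}}$. Hence $\mathbb E[q^{-r_{\mathbf K}}]\le3^nq^{-\kappa}$, and Markov's inequality gives $P(r_{\mathbf K}\le\kappa-1)\le3^n/q$. There are at most $2^{|\mathbf E|}$ sets $\mathbf K$, and $q>3^n2^{|\mathbf E|}$, so suitable coefficients exist.

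The asymptotic formulas follow from Theorem 1 by choosing $a$ with $\kappa_{\mathbf M}(a)=\kappa_{\mathbf M}$. ∎

### C.3 Proof of Proposition 1

Let $\mathcal H$ be the subgraph of $\mathcal G_a$ induced by the ancestors of $Y$ in $\mathcal G_a$, and let $\mathbf T=\mathsf{MUCT}(\mathcal G_a,Y)$.

A kept path from $\mathtt{Sib}(\mathbf T)$ to $\partial\mathbf T$ would lie in $\mathcal H$. By the closure properties of $\mathbf T$, it would start in $\mathbf T$ and stay there, which is impossible. So the empty set is a cut for $\mathbf T$, proving the first assertion.

Suppose now that $\mathbf T$ is not coherent, and put $q=q_d$. Give each edge out of $V$ in $\mathcal H$ the weight $c_e=1/\delta_V$, where $\delta_V$ is the out-degree of $V$ in $\mathcal H$. For each bidirected edge of $\mathcal H$, draw an independent uniform element of $\mathbb F_q$, and give it sign $+$ at one endpoint and $-$ at the other. Let $\xi_V$ be the signed sum at $V$.

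Use the guarded model in which each $V$ in $\mathcal H$ computes $\xi_V+\sum_e c_ex_e$ over its kept incoming edges. A non-reward variable outputs this sum, and $Y$ is the indicator that its own sum is zero. Variables outside $\mathcal H$ output the field's zero when they pass.

The weights define a random walk on $\mathcal H$ that always ends at $Y$. Under $a$, the sum at $Y$ is thus $\sum_V\xi_V=0$, and $\mu_a=1$.

Let $b\in\mathcal A_{\mathbf M}$ have $\mu_b>0$, and take $\mathbf K$ from Lemma 3. Under $b$, the sum at $Y$ is a constant plus $\sum_V\lambda_V\xi_V$. Here $\lambda_V$ is the rational probability that the walk from $V$ uses only edges of $\mathbf K$, read modulo $q$.

Suppose the rational numbers $\lambda_V$ and $\lambda_W$ agree on every bidirected edge $V\leftrightarrow W$ of $\mathcal H$. Then $\{V:\lambda_V=1\}$ contains $Y$ and is closed under children and bidirected neighbors in $\mathcal H$. It therefore contains $\mathbf T$. It also lies in the coherent set $\mathbf T_{\mathbf K}$, so $\mathbf T$ is coherent, a contradiction.

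Hence $\lambda_V\ne\lambda_W$ on some bidirected edge. Multiplying the difference by $\prod_{Z\ne Y}\delta_Z\le n^n<q$ gives a nonzero integer of absolute value below $q$. The difference is therefore nonzero in $\mathbb F_q$. The sum at $Y$ is then uniform, and $\mu_b=1/q$. ∎

### C.4 Proof of Theorem 3

By Theorem 1 and Proposition 1, $\mathbf M$ is sufficient exactly when $\mathsf{MUCT}(\mathcal G_a,Y)$ is coherent for every $a$.

**(Only if)** Suppose an essential edge $e$ is plain, and let $a$ fix only $e$. Both endpoints of $e$ lie in $\mathsf{MUCT}(\mathcal G_a,Y)$, so that set is not coherent.

Suppose instead that two edges $e,e'\in\mathbf E_V$ are plain, and again let $a$ fix only $e$. By Lemma 2, $\mathsf{MUCT}(\mathcal G-V,Y)\subseteq\mathsf{MUCT}(\mathcal G_a,Y)$. Both edges enter the latter set and their labels differ, so it is not coherent.

In both cases, Proposition 1 supplies the SCM claimed in the theorem.

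**(If)** Suppose $\mathbf T=\mathsf{MUCT}(\mathcal G_a,Y)$ is not coherent. Then some variable $V$ has a fixed plain edge $e$ into $\mathbf T$, and one of two cases holds.

- $V\in\mathbf T$. Since $\mathcal G_a[\mathbf T]$ is a subgraph of $\mathcal G-e$, Lemma 2 shows that $e$ is essential. Condition 1 fails.
- $V\notin\mathbf T$, and $V$ has a second plain edge $e'$ into $\mathbf T$. Lemma 2 gives $\mathbf T\subseteq\mathsf{MUCT}(\mathcal G-V,Y)$. Either one of $e,e'$ is essential or both lie in $\mathbf E_V$. Condition 1 or 2 fails. ∎

### C.5 Proof of Theorem 4

Throughout this section, $\mathbf M=\emptyset$.

**Test diagrams.** Take a directed acyclic graph $\mathcal N$, and call its roots $\mathbf A$ the *sources*. Take a list of *tests* $(\mathbf R_j,\mathbf D_j)$, where $\mathbf R_j$ is a nonempty set of nodes and $\mathbf D_j\subseteq\mathbf A$. Put $k=\sum_j|\mathbf R_j|$. Extend $\mathcal N$ to a causal diagram by adding:

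- the reward $Y$, and a root $X$ with edges to $Y$ and to every source;
- for each $j$ and $V\in\mathbf R_j$, a *checker* $B_{j,V}$ with $V\to B_{j,V}\to Y$;
- for each pair of checkers from different tests, a root with exactly those two children;
- bidirected edges between all pairs among $Y$ and the checkers, and between $B_{j,V}$ and each source in $\mathbf D_j$.

The checkers whose edge to $Y$ is kept form a cut for $\{Y\}$. Hence $\gamma\le\kappa_\emptyset\le k$. In the next lemma, entropies and logarithms are to base $d$.

**Lemma 4.** *Suppose $\mu_a=d^g\mu^\star_\emptyset>0$ in a test diagram, with $g>k-1$. Then there are $[d]$-valued random variables indexed by the nodes of $\mathcal N$, each non-source a function of its parents, such that for every $j$,*
$$I(\mathbf R_j;\mathbf D_j)-I(\mathbf D_j;\mathbf A\setminus\mathbf D_j)\ \ge\ |\mathbf R_j|-(k-g).$$

*Proof.* Since $g>k-1$, Theorem 1 shows that every checker's edge to $Y$ is kept.

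The added roots and the non-source nodes of $\mathcal N$ are unconfounded. Fix their exogenous variables at a value for which the conditional mean $\mu$ of $Y_a$ is at least $\mu_a$. By (I), the law of the other exogenous variables is unchanged. Under $a$, the added roots are now constant, each source depends only on its own exogenous variables, and each other node of $\mathcal N$ is a function of its parents. Give the sources the tilted law
$$\nu(\alpha)=\mathbb E[Y_a\,\mathbb I\{\mathbf A=\alpha\}]/\mu,$$
and compute the other nodes by these functions.

Fix a test $(\mathbf R,\mathbf D)$ and put $\mathbf J=\mathbf A\setminus\mathbf D$. Let $\mathbf T$ consist of $Y$ and the checkers of this test. It is coherent, because its internal edges are kept and each outside variable has at most one edge into it.

Let $F(\mathbf r)$ be the sum of $Y^{\mathbf T}$ over all values of the other checkers. In this sum, boundary variables in $\mathbf R$ are set according to $\mathbf r$, and added roots in the boundary take their constant values. By Lemma 1, $F(\mathbf r)$ depends only on $\mathbf U_{\mathbf T}$, and
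$$Y_a\le F(\mathbf R),\qquad \mathbb E F(\mathbf r)\le d^{k-|\mathbf R|}\mu^\star_\emptyset.$$
Therefore
$$\theta(\alpha_{\mathbf D}\mid\mathbf r)=\frac{\mathbb E[F(\mathbf r)\,\mathbb I\{\mathbf D=\alpha_{\mathbf D}\}]}{d^{k-|\mathbf R|}\mu^\star_\emptyset}$$
has total mass at most one for each $\mathbf r$.

No bidirected edge joins $\mathbf J$ to $\mathbf T\cup\mathbf D$. Writing $\mathbf r(\alpha)$ for the value of $\mathbf R$ when $\mathbf A=\alpha$, we obtain from (I) that
$$d^{\,g-k+|\mathbf R|}\,\nu(\alpha)\le P(\alpha_{\mathbf J})\,\theta(\alpha_{\mathbf D}\mid\mathbf r(\alpha)).$$
Take logarithms, average under $\nu$, and apply Gibbs' inequality to both factors on the right:
$$g-k+|\mathbf R|\le H(\mathbf A)-H(\mathbf J)-H(\mathbf D\mid\mathbf R)=I(\mathbf R;\mathbf D)-I(\mathbf D;\mathbf J).\qquad∎$$

**Lemma 5.** *Choose independent $[d]$-valued variables $(U_A)_{A\in\mathbf A}$, a function at each non-source node of $\mathcal N$, and a predicate $\phi_{j,V}(v,\mathbf u_{\mathbf D_j})$ for each checker. Let $p$ be the probability that all predicates hold when $\mathcal N$ runs on the source values $U_A$. Then some compatible SCM and action $a$ satisfy $\mu_a=p$ and*
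$$\mu^\star_\emptyset\le\max_{j,\ \mathbf R'\subseteq\mathbf R_j,\ \mathbf r}\ d^{|\mathbf R'|-k}\,P\big(\phi_{j,V}(r_V,\mathbf U_{\mathbf D_j})\text{ holds for all }V\in\mathbf R'\big).$$

*Proof.* Let $a$ send $0$ from $X$ to the sources and $1$ from $X$ to $Y$. Let it send $0$ and $1$ to the two children of each other added root. All remaining edges are kept. Define the mechanisms as follows.

- Added roots output $0$.
- Source $A$ outputs $U_A$ if it receives $0$, and outputs $0$ otherwise. The other nodes of $\mathcal N$ use the chosen functions.
- Checker $B_{j,V}$ has access to $\mathbf U_{\mathbf D_j}$ and shares an independent uniform key in $\mathbb Z_d$ with $Y$. It outputs the key if its predicate holds and its added-root inputs are those prescribed by $a$. Otherwise it outputs the key plus one.
- The reward is $1$ if it receives $1$ from $X$ and every checker outputs its key. Otherwise it is $0$.

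Then $\mu_a=p$.

An intervention with positive mean must set $X=1$, which makes every node of $\mathcal N$ constant. It cannot leave two checkers from different tests running, because their common root now sends them the same value. The running checkers thus correspond to some $\mathbf R'\subseteq\mathbf R_j$. Each of the other $k-|\mathbf R'|$ checkers matches its key independently with probability $1/d$. ∎

**Part 1.** Let $\mathcal N$ be $A_1\to L\leftarrow A_2$, with tests $(\{L\},\{A_1\})$ and $(\{L\},\{A_2\})$. The test diagram has eight variables and $k=2$. If $g>1$, adding the two inequalities of Lemma 4 gives
$$2(g-1)\le I(L;A_1)+I(L;A_2)-2I(A_1;A_2)\le H(L)\le1.$$
The middle step uses $I(L;A_2)\le I(A_1;A_2)+H(L\mid A_1)$. Thus $\gamma\le3/2$.

For $d=s^2$, take $U_{A_1}$ and $U_{A_2}$ uniform on $[s]$, and let $L$ encode the pair $(A_1,A_2)$ modulo $s$. Checker $i$ tests whether coordinate $i$ of $L$ equals $U_{A_i}$. Lemma 5 gives $\mu_a=1$ and $\mu^\star_\emptyset\le d^{-3/2}$. Hence $\gamma=3/2$, and the integer $\kappa_\emptyset\in[3/2,2]$ equals $2$.

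**Part 2.** A finite matroid is *almost entropic* if its rank function is a pointwise limit of functions $J\mapsto H(\zeta_J)$, for families $\zeta$ of finite random variables indexed by its ground set. The closure of the set of these entropy functions is a convex cone, so the base of the logarithm is immaterial. We use the following result.

> **Theorem** (Yashfe, 2025, Theorem 1 in its matroid form). *No algorithm decides whether a given finite matroid is almost entropic.*

Deleting loops preserves this property. So take a loopless matroid with rank function $\mathrm{rk}$ and rank $r\ge1$.

Let $\mathcal N$ have sources $\mathbf S=\{S_1,\dots,S_r\}$ and $Z$. For each element $i$, add a node $L_i$ with parents $\mathbf S$. For each pair $c=(\sigma,i)$, where $\sigma$ is a circuit and $i\in\sigma$, add a node $P_c$ with parents $L_{\sigma\setminus i}$ and $Z$, and a node $Q_c$ with parents $P_c$ and $L_i$. The tests are
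$$(L_\beta,\mathbf A)\ \text{ for each basis }\beta,\qquad(\{P_c,Z\},\mathbf A)\ \text{ and }\ (\{Q_c\},\{Z\})\ \text{ for each }c.$$

We show that $\gamma=k$ if and only if the matroid is almost entropic.

**(Only if)** Apply Lemma 4 along a sequence of models with $g\to k$. The base-$d$ entropy vectors are bounded, so a subsequence converges to some $h$ in the closed entropy cone. Singletons have $h$-value at most $1$. The three kinds of test give
$$h(L_\beta)=r,\qquad h(P_c,Z)=2,\qquad h(Z\mid Q_c)=0,\qquad I_h(Z;\mathbf S)=0.$$

Since $Q_c$ is determined by $(P_c,L_i)$, so is $Z$. Hence
$$h(L_i\mid P_c,Z)=h(P_c,L_i)-2\le0.$$
As $P_c$ is determined by its parents, $h(L_i\mid L_{\sigma\setminus i},Z)=0$. Also $I_h(L_\sigma;Z)\le I_h(\mathbf S;Z)=0$, so $h(L_i\mid L_{\sigma\setminus i})=0$.

The basis equalities force $h(L_J)=|J|$ for every independent set $J$. The circuit equalities show that any set is determined by a maximal independent subset. Thus $h(L_J)=\mathrm{rk}(J)$ for all $J$, and the matroid is almost entropic.

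**(If)** Fix $\eta>0$. We first find $d$ and a set $\mathcal W$ of words over $[d]$, with coordinates indexed by the ground set, such that

- $|\mathcal W|\ge d^{r-\eta}$, and
- for each $c=(\sigma,i)$, some function $\psi_c$ satisfies $w_i=\psi_c(w_{\sigma\setminus i})$ on $\mathcal W$.

Choose $\zeta$ whose entropies in bits are within $\epsilon$ of $\mathrm{rk}$, and take $m$ independent copies. By the law of large numbers, for large $m$ the outcomes $w$ satisfying
$$2^{-m(\mathrm{rk}(J)+2\epsilon)}\le P(w_J)\le2^{-m(\mathrm{rk}(J)-2\epsilon)}\quad\text{for all }J$$
have total probability at least $1/2$. There are thus at least $2^{m(r-2\epsilon)-1}$ of them. On these outcomes, each coordinate takes at most $d=\lceil2^{m(1+2\epsilon)}\rceil$ values.

For each $c=(\sigma,i)$, at most $2^{4m\epsilon}$ values of $w_i$ accompany a given $w_{\sigma\setminus i}$, because $\mathrm{rk}(\sigma)=\mathrm{rk}(\sigma\setminus i)$. Process the pairs $c$ in turn, retaining for each $w_{\sigma\setminus i}$ only the words with its most frequent remaining $w_i$. If there are $t$ pairs, at least $2^{m(r-2\epsilon-4t\epsilon)-1}$ words survive. This is at least $d^{r-\eta}$ for small $\epsilon$ and large $m$.

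By fundamental circuits, a word of $\mathcal W$ is determined by its coordinates on any basis. Therefore:

**(∗)** For every independent set $J$, at most $d^{r-|J|}$ words of $\mathcal W$ take prescribed values on $J$.

In particular $|\mathcal W|\le d^r$. Choose the functions $L_i$ so that together they map some $\Omega\subseteq[d]^r$ bijectively onto $\mathcal W$. Take uniform source values, and set
$$P_c=\psi_c(L_{\sigma\setminus i})+Z,\qquad Q_c=P_c-L_i\pmod d.$$

The checker of $Q_c$ tests whether its input equals $U_Z$. Every other checker tests that $\mathbf U_{\mathbf S}\in\Omega$, and that its input is the value its node takes when the sources equal $\mathbf U_{\mathbf A}$. When $\mathcal N$ runs on $\mathbf U_{\mathbf A}$, all predicates hold exactly when $\mathbf U_{\mathbf S}\in\Omega$. So $p=|\mathcal W|/d^r\ge d^{-\eta}$.

Any $\ell$ checkers of one test accept given constants with probability at most $d^{-\ell}$:

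- For a basis test, this is (∗).
- For the checker of $Q_c$, $P_c$ or $Z$ alone, it follows from the uniformity of $U_Z$.
- For $P_c$ and $Z$ together, acceptance prescribes both $U_Z$ and $L_i$. Apply (∗) to $\{i\}$, which is independent because the matroid has no loops.

Lemma 5 gives $\mu^\star_\emptyset\le d^{-k}$. Hence $\gamma\ge k-\eta$ for every $\eta>0$, and so $\gamma=k$.

This proves the first undecidability claim. For the second, recall that $\kappa_\emptyset$ is computable and $\gamma\le\kappa_\emptyset\le k$. Thus $\gamma=k$ holds exactly when $\kappa_\emptyset=k$ and $\gamma=\kappa_\emptyset$. An algorithm deciding the last equality would decide whether $\gamma=k$. ∎
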